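# Splitting by votes: approximation algorithms and a linking theorem for multiway partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a submodular function $f:2^V\to\mathbf R$ with $f(\emptyset)=0$, a target set $T\subseteq V$ and an integer $k$, the *multiway partition problem* (MPP) is to divide $V$ into $k$ parts, each containing a target, so as to minimize $\sum_i f(V_i)-f(V)$. We show that a vote among a few minimum two-way splits reduces the simultaneous isolation of any set of targets to submodular minimization, at the loss of a constant factor. This has three consequences.

1. For $|T|=k$, $O(\epsilon^{-2}\log k)$ submodular minimizations give a $(5+\epsilon)$-approximation.
2. For $|T|=k$ and integer-valued $f$, MPP satisfies an integral min-max relation up to a factor of 8. In particular, Tutte's linking theorem for matroids extends to any number of sets, up to this factor.
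3. For $s=|T|-k\ge1$, MPP has a randomized polynomial time $O(\sqrt{s/\ln(s+2)})$-approximation. As a function of $s$, this is best possible up to a constant factor in the value oracle model.

For nonnegative $f$, both algorithmic guarantees also hold for the objective $\sum_i f(V_i)$.

**Key words.** Approximation algorithm – Isolating cut – Matroid minor – Min-max theorem – Multiway partition problem – Submodular function

## 1. Introduction

Let $V$ be a set of $n$ elements. We call $f:2^V\to\mathbf R$ *submodular* when $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for any two subsets $X,Y$. Throughout, $f$ is submodular, is accessed through a value oracle, and satisfies $f(\emptyset)=0$. The *weight* of a partition $\mathcal P$ of $V$ is $\sum_{P\in\mathcal P}f(P)$, and its *cost* is

$$c(\mathcal P)=\sum_{P\in\mathcal P}f(P)-f(V)\ \ge 0 .$$

We study the following problem of Zhao, Nagamochi and Ibaraki [22].

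**Problem 1 (MPP).** Given $(V,T,f,k)$, where $T\subseteq V$ is the set of *targets* and $2\le k\le|T|$, find a partition of $V$ into $k$ members, each meeting $T$, whose cost is minimum.

We write $opt$ for the minimum cost and call $s=|T|-k$ the *surplus*.

*Remark.* The objective in [22] is the weight. If $f(V)\ge0$, an approximation guarantee for the cost implies the same guarantee for the weight. This covers every nonnegative submodular function, since lowering $f(\emptyset)$ to $0$ preserves submodularity. The three hypergraph objectives of [22] are themselves costs. For example, if $-f(S)$ is the total weight of the hyperedges contained in $S$, then $c(\mathcal P)$ is the total weight of the hyperedges cut by $\mathcal P$. $\square$

Our basic operation is the minimization of a submodular function on at most $n$ elements, called an *SFM*. It has combinatorial strongly polynomial algorithms [12]. In the approximation algorithms below, each function minimized is evaluated with $O(|T|)$ calls to $f$.

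### 1.1. MPP with no surplus

The case $|T|=k$ contains the multiterminal cut problem, which is NP-hard for $k\ge3$ [7], and its vertex weighted version [11]. Greedy splitting [22] uses $O(k^2)$ SFMs. Its guarantee is $k-1$ in general, and $2-\frac2k$ for the weight of a nonnegative symmetric or monotone function.

Chekuri and Ene [4] obtained the guarantee 2 for every nonnegative $f$ by rounding a convex program in $nk$ variables. Ene, Vondrák and Wu [10] improved this to $2-\frac2k$ and proved it optimal. We know of no earlier constant guarantee for general $f$ that avoids solving this program. We obtain 5 with at most $2k$ SFMs, and $5+\epsilon$ with $O(\epsilon^{-2}\log k)$ SFMs (Theorem 1). The constant is worse than that of [4, 10]. The gain lies in the small number of minimizations, and in the fact that one computation serves all subsets of the targets at once (Lemma 3).

We also ask what certifies that $opt$ is large. For a vector $x$, let $x(S)=\sum_{v\in S}x(v)$.

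**Definition 1.** Let $|T|=k$. A *linkage* is an integer vector $x\in\mathbf Z^V$ such that $x(S)\le f(S)$ for every $S$ with $|S\cap T|\le1$. Its *value* is $x(V)-f(V)$, and $\nu$ denotes the largest value of a linkage.

Summing over the members of an optimal partition gives $\nu\le opt$. For $k=2$ and integer-valued $f$, equality holds by Edmonds' intersection theorem [9]. For matroids this equality is Tutte's linking theorem [21].

If real vectors were allowed, a bound of 2 on the gap for every $k$ would follow from [4] by linear programming duality. That argument does not give an integer vector. In graphs, integral certificates come from path packing theorems such as Mader's [16], but we know of no counterpart for general submodular functions or for matroids. We prove $opt\le8\nu$ for every integer-valued $f$ and every $k$ (Theorem 3). Hence a matroid with $k$ prescribed disjoint sets has a minor on those sets that retains an eighth of their multiway connectivity (Corollary 2).

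### 1.2. General MPPs

With spare targets, an algorithm must also choose which targets to separate. Trying every $k$-subset of $T$ takes polynomial time only when $k$ or $s$ is bounded.

Most of the literature concerns $T=V$. In that case an exact polynomial time algorithm has recently been given for $k=5$ [15]. When $k$ is part of the input, the optimal guarantees for the weight are 2 for nonnegative symmetric functions and $4/3$ for nonnegative monotone functions [3, 18, 22]. For general $f$, a constant guarantee is unlikely even for hypergraph cuts [5], and the best published guarantees are linear in $k$ [17, 22]; see also [2, 3]. For arbitrary $T$, we know of no polynomial time improvement on the guarantee $k-1$ of [22].

We determine the approximability of MPP as a function of the surplus. For every $T$ and $k$ with $s\ge1$, we obtain the guarantee $O(\sqrt{s/\ln(s+2)})$ with high probability (Theorem 4). It depends neither on $k$ nor on the number of non-targets. A matching lower bound follows from a theorem of Svitkina and Fleischer [20] (Theorem 6).

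**Table 1.** Guarantees for a general submodular function.

| surplus | guarantee | work | reference |
|---|---|---|---|
| any | $k-1$ | $O(k\lvert T\rvert)$ SFMs | [22] |
| $s=0$ | $2-2/k$ | convex program in $nk$ variables | [4, 10] |
| $s=0$ | $5+\epsilon$ | $O(\epsilon^{-2}\log k)$ SFMs | this paper |
| $s\ge1$ | $O(\sqrt{s/\ln(s+2)})$ | polynomially many SFMs, randomized | this paper |

Several ingredients come from earlier work. Computing logarithmically many two-way cuts and uncrossing them with an unknown solution is the idea of the isolating cuts lemma [1, 14], extended to symmetric submodular functions in [6]. That lemma optimizes the cut around each target separately, whereas we must control the joint cost of many parts under an asymmetric function. Combining binary decisions by nearest codeword decoding is the method of error-correcting output codes [8]. Our final minimization resembles a fusion move [13]. Samples that succeed with inverse polynomial probability are used as in [20].

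## 2. Voting splitting algorithm (VSA) for MPP with no surplus

### 2.1. Voting approach

We divide the targets into two groups in several ways, and extend each division to a cheapest split of $V$. Each element is then assigned to the target from which it was separated least often. The resulting *cells* may form a very expensive partition. We therefore allow elements to leave their cells for one common remainder. The best choice of remainder is found by a single SFM.

### 2.2. Algorithm description and main lemma

Partitions may have empty members in our arguments, which does not affect their cost. The cost of a two-way split,

$$\delta(S)=f(S)+f(V-S)-f(V),$$

is a symmetric submodular function of $S$. We begin with three standard facts.

**Lemma 1.**

(a) *Merging members of a partition does not increase its cost.*

(b) *If $O_1,\dots,O_q$ are disjoint sets with union $O$, then $\sum_i f(G\cap O_i)-f(G)$ is a nondecreasing function of $G\subseteq O$.*

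(c) *Let $h$ be submodular, and let $H_j$ consist of the elements lying in at least $j$ of the sets $Y_1,\dots,Y_N$. Then $\sum_{j=1}^N h(H_j)\le\sum_{i=1}^N h(Y_i)$.*

*Proof.* Part (a) is submodularity for disjoint sets. For (b), adding $v\in O_i-G$ to $G$ increases $f(G\cap O_i)$ at least as much as it increases $f(G)$. For (c), repeatedly replace two incomparable sets by their union and intersection. This does not increase $\sum_i h(Y_i)$, preserves the multiplicity of each element, and increases $\sum_i|Y_i|^2$. The process therefore ends with the chain $H_1,\dots,H_N$. $\square$

We describe the algorithm for an arbitrary set $R\subseteq V$ with $|R|\ge2$, since Section 4 applies it to subsets of $T$.

**Definition 2.** An *isolating family* for $A\subseteq R$ consists of disjoint sets $O_t$, $t\in A$, with $O_t\cap R=\{t\}$. Its cost is that of the partition formed by these sets and the remainder $V-\bigcup_t O_t$. The minimum cost is denoted by $\iota_R(A)$.

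If $|T|=k$, then $\iota_T(T)=opt$ by Lemma 1(a).

For $0<\Delta\le 1$, call a sequence $B_1,\dots,B_L$ of subsets of $R$ *$\Delta$-separating* if any two distinct elements of $R$ are separated by at least $\Delta L$ of its members. Such sequences are binary codes, and we use two familiar constructions.

**Lemma 2.** *One can construct a $\frac12$-separating sequence with $L<2|R|$ and, for $0<\eta<\frac12$, a $(\frac12-\eta)$-separating sequence with $L=\lceil\eta^{-2}\ln|R|\rceil$. Both constructions are deterministic and take time polynomial in $|R|$ and $L$.*

*Proof.* For the first, label $R$ with distinct vectors over $\mathrm{GF}(2)$ of length $\lceil\log_2|R|\rceil$. For each nonzero linear form, take the set on which it equals 1. For the second, choose the subsets independently and uniformly. By Hoeffding's inequality, the expected number of pairs that are separated too rarely is at most $\binom{|R|}2e^{-2\eta^2L}<1$. Now apply the method of conditional expectations. $\square$

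The algorithm is shown in Fig. 1. For cells $X_t$, $t\in R$, that partition $V$, it uses the submodular function

$$\Gamma(G)=\sum_{t\in R}f(G\cap X_t)+f(V-G)-f(V),\qquad G\subseteq V .$$

> **Input:** $(V,f)$, a set $R\subseteq V$ and a $\Delta$-separating sequence $B_1,\dots,B_L$.
>
> **Output:** A partition of $V$ with one element of $R$ in each member.
>
> 1. $S_b\leftarrow\operatorname{argmin}\{\delta(S)\mid S\cap R=B_b\}$ for $b=1,\dots,L$.
> 2. $a_t(v)\leftarrow|\{b\mid S_b\text{ does not separate }v\text{ from }t\}|$ for $t\in R$, $v\in V$.
> 3. Place each $v\in V$ in the cell $X_t$ of some $t$ that maximizes $a_t(v)$.
> 4. $G\leftarrow\operatorname{argmin}\{\Gamma(G)\mid R\subseteq G\subseteq V\}$.
> 5. Return the sets $G\cap X_t$, $t\in R$, with $V-G$ added to one of them.

**Fig. 1.** Voting splitting algorithm (VSA).

For distinct $t,t'\in R$ we have $a_t(v)+a_{t'}(v)\le(2-\Delta)L$. Thus

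$$a_t(v)>(1-\Delta/2)L\quad\Longrightarrow\quad v\in X_t. \tag{1}$$

In particular $t\in X_t$. Call $j\in\{1,\dots,L\}$ *high* if $j>(1-\Delta/2)L$. There are $\lceil\Delta L/2\rceil$ high indices. Finally, define

$$g_R(A)=\min\{\Gamma(G)\mid G\cap R=A\},\qquad A\subseteq R .$$

**Lemma 3 (Main lemma).** *The function $g_R$ is monotone and submodular, and for every $A\subseteq R$,*

$$\iota_R(A)\le g_R(A)\le\Big(1+\frac2\Delta\Big)\iota_R(A). \tag{2}$$

*Given the cells, one SFM finds an isolating family for $A$ of cost at most $g_R(A)$.*

(Notice that the cells do not depend on $A$.)

*Proof.* Submodularity of $g_R$ follows by taking the union and the intersection of two minimizers. Let $G$ attain $g_R(A)$, and let $A'\subseteq A$. By Lemma 1(a), moving the pieces $G\cap X_t$ with $t\notin A'$ into the remainder does not increase $\Gamma$. This proves monotonicity. With $A'=A$, it also gives the required family and the left inequality in (2).

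For the right inequality, fix an isolating family $(O_t)_{t\in A}$ of cost $\iota=\iota_R(A)$, with union $O$. For $G\subseteq O$ put

$$\Gamma^*(G)=\sum_{t\in A}f(G\cap O_t)+f(V-G)-f(V)=\Big[\sum_{t\in A}f(G\cap O_t)-f(G)\Big]+\delta(G).$$

The first expression shows that $\Gamma^*$ is submodular and that $\Gamma^*(\emptyset)=0$.

Let $U$ be one of the $2L$ sides $S_b$, $V-S_b$. Put $O_U=\bigcup_{t\in A\cap U}O_t$ and $G_U=O_U\cap U$. The sets $U$ and $U\cup O_U$ contain the same elements of $R$. By Line 1 and symmetry, $\delta(U)\le\delta(U\cup O_U)$, so submodularity gives $\delta(G_U)\le\delta(O_U)$. Applying Lemma 1(b) to the bracket, and then Lemma 1(a), we obtain

$$\Gamma^*(G_U)\le\Gamma^*(O_U)\le\iota .$$

An element $v\in O_t$ lies in exactly $a_t(v)\le L$ of the $2L$ sets $G_U$. Therefore Lemma 1(c) gives

$$\sum_{j=1}^L\Gamma^*(H_j)\le2L\iota,\qquad\text{where } H_j=\bigcup_{t\in A}\{v\in O_t\mid a_t(v)\ge j\}.$$

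Each $H_j$ contains $A$. Thus $\Gamma^*(H_j)$ is the cost of an isolating family for $A$, and is at least $\iota$. The nonnegative numbers $\Gamma^*(H_j)-\iota$ sum to at most $L\iota$, so some high $j$ satisfies $\Gamma^*(H_j)\le(1+2/\Delta)\iota$.

For this $j$, (1) shows that $H_j\cap O_t\subseteq X_t$ for every $t\in A$. Hence $\Gamma(H_j)=\Gamma^*(H_j)$. Since $H_j\cap R=A$, the proof is complete. $\square$

### 2.3. Performance analysis

**Theorem 1.** *If $|T|=k$, VSA approximates MPP within a factor of $5$ using at most $2k$ SFMs. For $0<\epsilon\le1$, it achieves the factor $5+\epsilon$ using $O(\epsilon^{-2}\log k)$ SFMs.*

*Proof.* With $R=T$, the output costs at most $g_T(T)\le(1+2/\Delta)\,opt$, and $L+1$ SFMs are used. Apply Lemma 2, taking $\eta=\epsilon/10$ for the second statement. $\square$

Since Lemma 3 covers every $A$, we may also leave some targets unisolated at a price.

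**Corollary 1.** *For any nonnegative submodular penalty $\pi:2^R\to\mathbf R$, the minimum of $\iota_R(A)+\pi(R-A)$ over $A\subseteq R$ can be approximated within a factor of $5$ using at most $2|R|$ SFMs.*

*Proof.* Minimize the submodular function $\Gamma(G)+\pi(R-G)$ over $G\subseteq V$, and use (2). $\square$

From now on we always take $\Delta=\frac12$, so that $g_R\le5\iota_R$.

## 3. A linking theorem for MPP with no surplus

In this section $f$ is integer-valued, $|T|=k$ and $W=V-T$. We write $S+t$ for $S\cup\{t\}$.

### 3.1. Integral min-max relation

**Theorem 2 (Edmonds [9]; see [19, Chapters 46 and 47]).** *Let $V=V_1\cup V_2$. For $i=1,2$, let $f_i$ be an integer-valued submodular function on the subsets of $V_i$ with $f_i(\emptyset)=0$. The maximum of $x(V)$ over the integer vectors satisfying $x(S)\le f_i(S)$ for all $S\subseteq V_i$, $i=1,2$, equals*

$$\min\{f_1(S)+f_2(V-S)\mid S\subseteq V_1,\ V-S\subseteq V_2\}.$$

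*A maximizer can be found in polynomial time.* $\square$

The usual statement has $V_1=V_2=V$. The form above follows by extending $f_i$ to $f_i(S\cap V_i)+C|S-V_i|$ for a large integer $C$.

**Lemma 4.** *Let $\mathcal F\subseteq2^V$ be closed under taking subsets. Suppose that $z$ maximizes $z(V)$ among the integer vectors with $z(S)\le f(S)$ for all $S\in\mathcal F$. Then $z(V-Y)\ge f(V)-f(Y)$ for every $Y\subseteq V$.*

*Proof.* Write $V-Y=\{v_1,\dots,v_m\}$ and $Y_i=Y\cup\{v_1,\dots,v_i\}$. Obtain $z'$ from $z$ by setting $z'(v_i)=f(Y_i)-f(Y_{i-1})$. For $S\in\mathcal F$ we have $z'(S\cap Y)\le f(S\cap Y)$, and submodularity gives $z'(S-Y)\le f(S)-f(S\cap Y)$. So $z'$ is feasible, and $z(V-Y)\ge z'(V-Y)=f(V)-f(Y)$. $\square$

**Theorem 3.** *If $f$ is integer-valued and $|T|=k$, then*

$$\nu\le opt\le8\nu .$$

*A linkage of value at least $opt/8$ can be found in polynomial time.*

*Proof.* Run VSA with $R=T$. We show that every split $S_b$ yields a linkage of value $\delta(S_b)$, and that some split also yields a linkage of value at least $opt/4-\delta(S_b)$. For that split, the better of the two linkages has value at least $opt/8$.

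*The first linkage.* Apply Theorem 2 to the restrictions of $f$ to $W\cup B_b$ and to $W\cup(T-B_b)$. Every set with at most one target lies in one of these two sets. The maximizer is therefore a linkage, and its value is $\delta(S_b)$.

*The dual of Line 4.* Apply Theorem 2 to the function $\sum_t f(S\cap X_t)$ on $V$ and to the restriction of $f$ to $W$. We obtain an integer vector $z$ that maximizes $z(V)$ subject to

$$z(S)\le f(S)\quad\text{whenever } S\subseteq W \text{ or } S\subseteq X_t\text{ for some }t. \tag{3}$$

It satisfies $z(V)-f(V)=g_T(T)\ge opt$. It need not be a linkage, because a set containing one target may extend beyond the cell of that target. To measure this defect, put

$$\psi_t(U)=\min\{f(S+t)-z(S)\mid S\subseteq U\cap W\},\qquad t\in T,\ U\subseteq V .$$

The function $\psi_t$ is nonincreasing. It is also submodular, as one sees by taking the union and the intersection of two minimizers. By (3), $\psi_t(X_t)\ge z(t)$. We claim that

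$$\sum_{t\in T}\psi_t(V)+z(W)\ge f(V). \tag{4}$$

The function $\varphi(S)=f(S)-z(S\cap W)$ is submodular, and it is nonnegative on subsets of $W$. Choose sets $Z_t$ with $Z_t\cap T=\{t\}$ and $\varphi(Z_t)=\psi_t(V)$, and form their union $Y$ one set at a time. Each new set meets the preceding union inside $W$, so $\varphi(Y)\le\sum_t\psi_t(V)$. Since $T\subseteq Y$, the left side of (4) is at least $f(Y)+z(V-Y)$. Now (4) follows from Lemma 4.

*Averaging over the splits.* Let $U_{b,t}$ be the side of $S_b$ that contains $t$. An element $v$ lies in $a_t(v)$ of the sets $U_{1,t},\dots,U_{L,t}$. Let $\beta\ge\frac14$ be the fraction of indices that are high. By Lemma 1(c) and (1),

$$\frac1L\sum_{b=1}^L\psi_t(U_{b,t})\ \ge\ \frac1L\sum_{j=1}^L\psi_t(\{v\mid a_t(v)\ge j\})\ \ge\ \beta z(t)+(1-\beta)\psi_t(V).$$

Sum over $t$, add $z(W)-f(V)$ and use (4). It follows that some $b$ satisfies

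$$\sum_{t\in T}\psi_t(U_{b,t})+z(W)-f(V)\ \ge\ \beta\,(z(V)-f(V))\ \ge\ opt/4. \tag{5}$$

*The second linkage.* Fix this $b$, and let $Y_1,Y_2$ be the two sides of $S_b$. For $S\subseteq W$ define

$$h(S)=f(S\cup Y_1)-f(Y_1)+f(S\cup Y_2)-f(Y_2).$$

This function is submodular, and $h(\emptyset)=0$. The sets $S\cup Y_1$ and $S\cup Y_2$ have intersection $S$ and union $V$. Hence $h(S)\ge f(S)-\delta(S_b)\ge z(S)-\delta(S_b)$. Theorem 2, applied on $W$ to $h$ and the modular function $z$, gives an integer vector $x$ on $W$ with

$$x\le z,\qquad x(S)\le h(S)\ \ (S\subseteq W),\qquad x(W)\ge z(W)-\delta(S_b).$$

Extend it by $x(t)=\psi_t(U_{b,t})$ for $t\in T$. By (5), $x(V)-f(V)\ge opt/4-\delta(S_b)$.

It remains to check that $x$ is a linkage. Let $|S\cap T|\le1$, and assume by symmetry that $S\cap Y_2\subseteq W$. Since $x\le z$ on $W$, we have $x(S\cap Y_1)\le f(S\cap Y_1)$. Indeed, this follows from (3) if $S$ has no target, and from the definition of $\psi_t(Y_1)$ if $S$ contains the target $t$. Moreover,

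$$x(S\cap Y_2)\le h(S\cap Y_2)=f(S\cup Y_1)-f(Y_1)\le f(S)-f(S\cap Y_1).$$

Adding the two bounds gives $x(S)\le f(S)$. The construction uses polynomially many SFMs and applications of Theorem 2. $\square$

### 3.2. Linking in matroids

Let $M$ be a matroid on $E$ with rank function $\operatorname{rk}$, and let $T_1,\dots,T_k$ be disjoint nonempty subsets of $E$ with union $D$. Their *multiway connectivity* $\tau$ is the minimum of $\sum_i\operatorname{rk}(E_i)-\operatorname{rk}(E)$ over the partitions $\{E_1,\dots,E_k\}$ of $E$ with $T_i\subseteq E_i$. For a minor $N$ with ground set $D$, put

$$\tau(N)=\sum_i\operatorname{rk}_N(T_i)-\operatorname{rk}_N(D).$$

Tutte's theorem says that $\max_N\tau(N)=\tau$ when $k=2$.

**Corollary 2.** *Every minor $N$ of $M$ on $D$ has $\tau(N)\le\tau$. Some such minor has $\tau(N)\ge\tau/8$, and one can be found in polynomial time from a rank oracle.*

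*Proof.* Deleting an element does not increase $\sum_i\operatorname{rk}(E_i)-\operatorname{rk}(E)$, by Lemma 1(b). Contracting an element of $E_i$ lowers the ranks of $E_i$ and $E$ equally, and raises no other rank. This proves the first assertion.

For the second, treat each $T_i$ as a single target $t_i$, and let $f$ be the function induced by $\operatorname{rk}$. Then $opt=\tau$, so Theorem 3 gives a linkage $x$ of value at least $\tau/8$. Its entries on $W$ are at most 1. As $f$ is monotone, raising a negative entry on $W$ to 0 leaves a linkage. We may thus assume that $x$ restricted to $W$ is the indicator vector of a set $I$. This set is independent, because $|I|=x(I)\le\operatorname{rk}(I)$.

Let $N$ be the restriction of $M/I$ to $D$. Then $x(t_i)\le\operatorname{rk}(I\cup T_i)-|I|=\operatorname{rk}_N(T_i)$, and $\operatorname{rk}(E)-|I|\ge\operatorname{rk}_N(D)$. So the value of $x$ is at most $\tau(N)$. $\square$

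## 4. Modified VSA (M-VSA) for general MPP

### 4.1. Algorithm description and main lemma

Let $s\ge1$ and $\ell=\ln(s+2)>1$. The algorithm, shown in Fig. 2, first creates all but at most $3s$ of the required members. It then repeatedly carves out a batch of new members whose cost per member is small. Isolating families are always obtained from Lemma 3.

> **Input:** An instance $(V,T,f,k)$ with surplus $s\ge1$.
>
> **Output:** A partition $\mathcal P$ of $V$ into $k$ members, each meeting $T$.
>
> 1. Compute a list of sets containing, for every $\lambda>0$, a minimizer of $g_T(A)+\lambda|T-A|$. Among the listed sets with $|T-A|\le4s$, choose $A$ with the least $g_T(A)$.
> 2. Take an isolating family for $A$, add the remainder to one of its sets, and merge sets until at most $k$ are left. Call the result $\mathcal P$. If $A=\emptyset$, let $\mathcal P=\{V\}$.
> 3. Repeat Lines 4–8 while $|\mathcal P|<k$.
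> 4. Put $r=k-|\mathcal P|$. Let $R$ contain one target from each member of $\mathcal P$.
> 5. Draw $\lceil4(s+2)^5\ln n\rceil$ independent samples from $T-R$, each including every element independently with probability $p=r/(16s)$. Let $\mathcal Z$ consist of the nonempty samples of size at most $2r$ and all one-element subsets of $T-R$.
> 6. $(Z,A)\leftarrow\operatorname{argmin}\{g_{R\cup Z}(A)/|A| \mid Z\in\mathcal Z,\ \emptyset\ne A\subseteq Z\}$.
> 7. If $|A|>r$, keep only $r$ of its elements. Take an isolating family $(Q_t)_{t\in A}$ with respect to $R\cup Z$, and let $Q$ be its union.
> 8. $\mathcal P\leftarrow\{P-Q\mid P\in\mathcal P\}\cup\{Q_t\mid t\in A\}$.

**Fig. 2.** Modified voting splitting algorithm (M-VSA).

For a fixed $\lambda$, Line 1 minimizes the submodular function $\Gamma(G)+\lambda|T-G|$. The minimum is concave and piecewise linear in $\lambda$, with at most $|T|+1$ pieces. The usual recursive intersection of supporting lines finds all pieces with $O(|T|)$ SFMs. Likewise, once the cells for $R\cup Z$ are known, Newton's method finds the best ratio in Line 6 with $O(|Z|)$ SFMs. Thus M-VSA runs in polynomial time.

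The set chosen in Line 1 has at least $k-3s$ elements, so $r\le3s$ throughout. In Line 8, the set $Q$ avoids $R$, so every member retains a target. Hence the output is feasible.

**Lemma 5.** *The partition in Line 2 costs at most $10\,opt$. Each execution of Line 8 increases the cost by at most $g_{R\cup Z}(A)$.*

*Proof.* Let $A^*$ consist of the targets that share their member of a fixed optimal partition with no other target. At most $s$ members contain two or more targets, so $|T-A^*|\le2s$. Also $g_T(A^*)\le5\iota_T(A^*)\le5\,opt$. For any $\lambda>5\,opt/(2s)$, the listed minimizer $A_\lambda$ therefore satisfies

$$g_T(A_\lambda)+\lambda|T-A_\lambda|\le5\,opt+2s\lambda<4s\lambda .$$

So $A_\lambda$ is a candidate in Line 1, and the chosen set has $g_T(A)\le5\,opt+2s\lambda$. Letting $\lambda$ decrease to $5\,opt/(2s)$ proves the first statement.

For the second, Lemma 1(b) gives $\sum_{P\in\mathcal P}f(P-Q)-f(V-Q)\le c(\mathcal P)$. The new cost is thus at most $c(\mathcal P)+\sum_t f(Q_t)+f(V-Q)-f(V)$, which is at most $c(\mathcal P)+g_{R\cup Z}(A)$. $\square$

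To bound the ratio in Line 6, put $r_0=\sqrt{32s\ell}$ and

$$u(r)=\begin{cases}\ell^{-1}\ln(e\,r_0^2/r^2)&\text{if }0<r\le r_0,\\ 32s/r^2&\text{if }r\ge r_0.\end{cases}$$

Let $\chi(r)=1$ if $r<2\ell$, and $\chi(r)=0$ otherwise. Both functions are nonincreasing.

**Lemma 6.** *In each iteration, whatever happened earlier, the minimum in Line 6 is at most $20(u(r)+\chi(r))\,opt$ with probability at least $1-n^{-2}$.*

*Proof.* Since $|R|=k-r$, some $r$ members of an optimal partition avoid $R$. Together they contain at most $r+s$ targets. We can therefore select $q=\lceil r/2\rceil$ of them, say $O_1,\dots,O_q$, each with at most $1+2s/r$ targets. Fix a target $t_i\in O_i$ for each $i$.

For $Z\subseteq T-R$, let $A(Z)=\{t_i\mid Z\cap O_i=\{t_i\}\}$. The corresponding sets $O_i$ form an isolating family for $A(Z)$ with respect to $R\cup Z$. By Lemmas 1(a) and 3,

$$g_{R\cup Z}(A(Z))\le5\,opt. \tag{6}$$

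The choice $Z=\{t_1\}$ proves the lemma if $r<2\ell$ or $u(r)\ge1$. Assume from now on that $r\ge2\ell$ and that $y=1/u(r)>1$.

Consider one sample $Z$, and let $K$ be the number of sampled $t_i$. It is binomial with mean $\mu=qp$, where $r^2/(32s)\le\mu\le r^2/(16s)$. We claim that

$$\Pr[K\ge y/2]\ge(s+2)^{-5}. \tag{7}$$

If $r\ge r_0$, then $\mu\ge y>1$. Chernoff's bound gives $\Pr[K\ge\mu/2]\ge1-e^{-1/8}>\frac19$, which proves (7).

If $r<r_0$, let $m=\lfloor y\rfloor$. Then $y/2\le m\le\ell\le q$ and $\mu<2\ell$. Since $p\le\frac3{16}$, we have $1-p\ge e^{-2p}$, and hence

$$\Pr[K=m]\ge(\mu/m)^me^{-2\mu}\ge(r^2/r_0^2)^{y}e^{-4\ell}\ge e^{-5\ell}.$$

This proves (7) in the second case.

Now condition on which $t_i$ were sampled, with $K\ge y/2$. The expected number of other sampled targets is at most $(s+r)p\le r/4$. By Markov's inequality, $|Z|>2r$ has probability at most $\frac14$. Each sampled $t_i$ fails to belong to $A(Z)$ with probability at most $(2s/r)p=\frac18$. So $|A(Z)|<K/2$ also has probability at most $\frac14$.

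Consequently, with probability at least $\frac12(s+2)^{-5}$, a sample belongs to $\mathcal Z$ and satisfies $|A(Z)|\ge y/4$. By (6), it then offers a ratio of at most $20u(r)\,opt$. The probability that every sample fails is at most $n^{-2}$. $\square$

### 4.2. Performance analysis

**Theorem 4.** *Let $s=|T|-k\ge1$. M-VSA runs in polynomial time and always returns a feasible solution of MPP. With probability at least $1-1/n$, its cost is at most $O(\sqrt{s/\ln(s+2)})\cdot opt$.*

*Proof.* There are fewer than $n$ iterations. Thus the bound of Lemma 6 holds in all of them with probability at least $1-1/n$, and we assume that it does.

Suppose that an iteration starts with $r$ missing members and creates $d$ of them. Since $|Z|\le2r$, the set selected in Line 6 has at most $2d$ elements. By Lemma 5 and the monotonicity of $g_{R\cup Z}$, the cost increases by at most

$$40d\,(u(r)+\chi(r))\,opt\ \le\ 40\sum_{j=r-d+1}^{r}(u(j)+\chi(j))\,opt .$$

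The ranges of summation for different iterations are disjoint. Furthermore,

$$\sum_{j\ge1}u(j)\le\int_0^\infty u(r)\,\mathrm dr=\frac{4r_0}{\ell},\qquad\sum_{j\ge1}\chi(j)\le2\ell .$$

The final cost is therefore at most $\big(10+80\ell+160\sqrt{32s/\ell}\,\big)\,opt$. The factor is $O(\sqrt{s/\ell})$. $\square$

**Corollary 3.** *The guarantees of Theorem 1 (for $s=0$) and Theorem 4 (for $s\ge1$) hold for minimizing the weight under any nonnegative submodular function. They also hold for minimizing the weight of the cut hyperedges in a nonnegatively weighted hypergraph, whatever the sizes of its hyperedges.*

*Proof.* Use the remark following Problem 1. $\square$

## 5. Lower bounds

We first show that the dependence on $s$ in Theorem 4 cannot be improved. We use the following known result.

**Theorem 5 (Svitkina and Fleischer [20]).** *Consider the problem of minimizing $g(S)$ subject to $|S|\ge w$, where $g$ is a nonnegative monotone submodular function on $m$ elements. No algorithm making polynomially many value queries approximates it within $o(\sqrt{m/\ln m})$ with high probability.* $\square$

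**Theorem 6.** *No algorithm making polynomially many value queries approximates MPP with high probability within a factor $\rho(s)=o(\sqrt{s/\ln s})$. This holds even if $f$ is nonnegative, $f(V)=0$ and $T=V$.*

*Proof.* Take an instance of the problem in Theorem 5 on a set $E$, with $1\le w\le m$. We may reset $g(\emptyset)$ to $0$. Let $V=T=E\cup\{v_0\}$ and $k=w+1$, and define

$$f(S)=\begin{cases}g(E-S)&\text{if }v_0\in S,\\0&\text{otherwise.}\end{cases}$$

The submodular inequality is clear if both sets, or neither, contain $v_0$. If only $X$ contains $v_0$, it reads $f(X)\ge f(X\cup Y)$, which holds because $g$ is monotone.

A partition into $k$ members costs $g(S)$, where $S$ is the union of the $w$ members that avoid $v_0$. The sets arising in this way are exactly the subsets of $E$ with at least $w$ elements. The two instances are thus equivalent, and $s=m-w$. Since $\max_{s\le m}\rho(s)=o(\sqrt{m/\ln m})$, Theorem 5 applies. $\square$

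Next, the usual integrality gap example for vertex weighted multiway cut (see [11]) shows that some loss in Theorem 3 is necessary.

**Theorem 7.** *For every $k\ge2$, there is an instance with integer-valued $f$ and $|T|=k$ in which $opt\ge k-1$ and $\nu\le k/2$.*

*Proof.* Take targets $t_1,\dots,t_k$ and one non-target $v_{ij}=v_{ji}$ for each pair $i\ne j$. Let $e_i=\{t_i\}\cup\{v_{ij}\mid j\ne i\}$, and let $-f(S)$ count the hyperedges $e_i$ contained in $S$.

Any two hyperedges intersect and contain different targets. A feasible partition thus leaves at most one of them uncut, so $opt\ge k-1$. A linkage satisfies $x(t_i)\le0$ and $x(e_i)\le-1$. The sets $\{t_i\}$ and $e_i$ together cover each element twice, so $x(V)\le-k/2$. As $f(V)=-k$, we get $\nu\le k/2$. $\square$

## 6. Conclusion and remark

We have shown that minimum two-way splits determine cells within which every subset of the targets can be isolated at nearly minimum cost. These cells give a constant guarantee with few minimizations when there is no surplus. They also give an approximate integral min-max relation, and the optimal order of approximation as a function of the surplus.

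We do not claim that the constants 5 and 8 are sharp. It remains open whether a polylogarithmic number of SFMs can give the guarantee $2+\epsilon$ for $|T|=k$. By Theorems 3 and 7, the best constant in the integral min-max relation lies between 2 and 8.
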